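# Agnostic ranking in quasi-polynomial time under any known log-concave distribution

Claude

*Autonomous unpublished manuscript*

**Abstract** We show that the Area Under the ROC Curve (AUC) of the best linear scoring function on $\mathbb R^n$ can be matched to within $\varepsilon$ in time $\exp(\operatorname{polylog}(n/\varepsilon p))$ when instances are drawn independently from a known log-concave distribution. The labels are arbitrary, provided each class has probability at least $p$, and the learned score need not be linear. "Known" means that the learner can sample from the distribution reweighted by Gaussian factors. For classification, such a bound is already known to fail for Gaussian instances, assuming subexponential hardness of Learning with Errors. The core theorem says that the frequencies at which an isotropic log-concave distribution has a large Fourier transform lie in quasi-polynomially many balls of polylogarithmic radius. For statistical query algorithms, polynomial time is impossible, and so is quasi-polynomial time when the distribution is unknown.

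**Keywords** Ranking · Agnostic learning · Log-concave distributions

## 1 Introduction

We study bipartite ranking. Instances in $\mathbb R^n$ carry labels 0 and 1, and we want a scoring function that puts the 1s above the 0s. Its AUC is the probability that it does so for a random pair with different labels. Nothing is assumed about how the labels depend on the instances. The goal is to come within $\varepsilon$ of the AUC of the best linear score.

Balcan et al. (2008) asked whether this loss calls for different algorithms than the error rate does. They reduced ranking to classification: ordering instances by their degrees in the tournament of a pairwise classifier at most doubles the classifier's regret. Ailon and Mohri (2008) removed the factor of two by randomization. These results leave open whether ranking can be much *easier* than classification. We show that it can, and the degree is again the relevant quantity.

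**Relation to classification** Kalai et al. (2008) learn halfspaces agnostically under log-concave distributions in time $n^{f(\varepsilon)}$. Applying their algorithm to differences of instances, followed by the reduction of Ailon and Mohri, gives a bound of the same form for ranking. This is the best bound we know how to obtain from published work.

That route cannot be made fast by improving the general halfspace learner. Even for the standard Gaussian, statistical query algorithms need $f(\varepsilon)=\Omega(\varepsilon^{-2})$ (Diakonikolas et al. 2021). Assuming subexponential hardness of Learning with Errors (LWE), every agnostic learner for Gaussian halfspaces needs time $\exp(n^{\Omega(1)})$ at $\varepsilon=n^{-1/4}$ (Diakonikolas et al. 2023).

**Relation to polynomial regression** The AUC of a score is a linear functional of its *degree function*, which records how often each instance beats a random opponent. So it suffices to find a small linear space that approximates the degree functions of all linear scores. Under the Gaussian these are rescaled error functions, and low-degree polynomials do the job. Other log-concave distributions have rough marginals, whose densities can jump or oscillate rapidly. The difficulty is to show that, up to short corrections, the roughness is confined to few frequencies.

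**Results** Theorem 1 gives a ranking algorithm that runs in time $\exp(\operatorname{polylog}(n/\varepsilon p))$ under every known log-concave distribution, where $p$ is a lower bound on both class probabilities. Knowledge of the distribution is used only to build a set of features, before any label is seen. At $\varepsilon=n^{-1/4}$ and constant $p$ the time is $\exp(\operatorname{polylog} n)$, against the conditional lower bound of $\exp(n^{\Omega(1)})$ for classification.

The core result is Theorem 3. For every isotropic log-concave $X$ in $\mathbb R^n$, the set
$$\{\theta:\ |\mathbf E\,e^{i\theta\cdot X}|\ge\varepsilon\}$$
is covered by $\exp(\operatorname{polylog}(n/\varepsilon))$ balls of radius $\operatorname{polylog}(n/\varepsilon)$. The set can have diameter of order $1/\varepsilon$, so a volume argument gives only a bound exponential in $n$.

Section 5 gives two statistical query lower bounds. The complexity is $n^{\Omega(\log(1/\varepsilon))}$ even for the Gaussian, and $\exp(\Omega(\varepsilon^{-2/3}))$ when the log-concave distribution is unknown, in both cases for large enough $n$. Section 6 extends the algorithm to graded labels. The powers of the logarithms in our upper bounds are large, and we have not tried to reduce them.

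## 2 Preliminaries

Logarithms are natural unless a base is shown. The constants $c,C$ and those in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. We write $|\cdot|$ for the Euclidean norm of a vector and $\|\cdot\|$ for the Frobenius norm of a tensor.

**Ranking** A *ranking problem* is a distribution $D$ on $\mathbb R^n\times\{0,1\}$, with marginal $\mu$ on $\mathbb R^n$. Let $(x,y)$ and $(x',y')$ be independent draws. For a score $s:\mathbb R^n\to\mathbb R$, $\mathrm{AUC}(s)$ is the probability that $s(x)>s(x')$ given $y=1$ and $y'=0$, with ties counted as one half.

**Degrees** The *degree function* and the *advantage* of $s$ are
$$d_s(x)=\mathbf E_{x'}\operatorname{sign}(s(x)-s(x')),\qquad A(s)=\mathbf E[y\,d_s(x)].$$
By antisymmetry, $\mathbf E[yy'\operatorname{sign}(s(x)-s(x'))]=0$. Hence
$$A(s)=\Pr[y=1]\,\Pr[y=0]\,(2\,\mathrm{AUC}(s)-1).\tag{1}$$
We identify a vector $w$ with the score $x\mapsto w\cdot x$.

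**Log-concave distributions** A distribution is *log-concave* if it has a density with concave logarithm, and *isotropic* if it has mean 0 and covariance $I$. Affine changes of coordinates preserve the orderings given by linear scores, so we take a known $\mu$ to be isotropic. A random vector has *Poincaré constant* at most $\kappa$ if $\operatorname{Var}f\le\kappa\,\mathbf E|\nabla f|^2$ for all smooth $f$. We use the following facts.

- **(F1)** Linear images and sums of independent log-concave vectors are log-concave. An isotropic log-concave real variable $U$ has a unimodal density bounded by 1 and a log-concave tail function. It satisfies $\Pr[U>0]\ge1/e$ and $\Pr[|U|>t]\le e^{1-t}$ (see Lovász and Vempala 2007).
- **(F2)** An isotropic log-concave vector in $\mathbb R^n$ has Poincaré constant $\psi^2=O(\log 2n)$ (Klartag 2023). Every 1-Lipschitz $f$ then satisfies $\mathbf E\,e^{(f-\mathbf Ef)/\psi}\le3$ (Bobkov and Ledoux 1997).
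- **(F3)** For a smooth density $e^{-V}$ with $\nabla^2V\succ0$, we have $\operatorname{Var}g\le\mathbf E[\nabla g^{\top}(\nabla^2V)^{-1}\nabla g]$. A density proportional to a log-concave function times $e^{-|x|^2/2\sigma^2}$ has Poincaré constant at most $\sigma^2$ (Brascamp and Lieb 1976). Applying the latter to exponential tilts gives $\mathbf E\,e^{v\cdot(X-\mathbf EX)}\le e^{\sigma^2|v|^2/2}$ for such a density.

For $X\sim\mu$, let $\varphi(\theta)=\mathbf E\,e^{i\theta\cdot X}$. The *large spectrum* is $\mathrm{Spec}_\varepsilon=\{\theta:|\varphi(\theta)|\ge\varepsilon\}$. By (F1), each one-dimensional marginal density has total variation at most 2. Thus $|\theta|\le2/\varepsilon$ on $\mathrm{Spec}_\varepsilon$.

**Access to the distribution** We call $\mu$ *known* if the learner has an oracle that samples from $\mu$ and, given a matrix $Q\succ0$ and a vector $b$, from the density proportional to
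$$\mu(x)\exp(b\cdot x-x^{\top}Qx/2).$$
Each call is an instance of log-concave sampling, for a density that can be evaluated, up to normalization, whenever that of $\mu$ can. We count calls at unit cost and do not track numerical precision. Labels are seen only on random examples from $D$.

## 3 Ordering by approximate degrees

In this section we give the algorithm and prove the main result, assuming the theorem of Sect. 4.

The algorithm has two parts. FEATURES (Algorithm 1) builds a linear space of functions from $\mu$ alone. It calls the randomized procedure SEARCH of Sect. 4, which has a quasi-polynomially small chance of landing near any given point of the large spectrum.

RANK (Algorithm 2) fits an element of this space to $N$ labeled examples. For $q\in\mathbb R^N$, define
$$J(q)=\min_{S\subseteq\{1,\dots,N\}}\left[\frac1N\sum_{i}\big(y_i-\mathbf 1(i\in S)\big)q_i+\frac{|S|(N-|S|)}{N^2}\right].$$
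This is the correlation of $q$ with the labels, less its largest violation of the inequalities that Landau (1953) gave for the degrees of a tournament. The sum of the $j$ largest entries of $q$ has a linear programming representation. So maximizing $J$ over a subspace is a linear program of polynomial size.

**Algorithm 1** FEATURES (oracle for $\mu$, accuracy $\varepsilon$)

> 1. Let $L=C_0\log(n/\varepsilon^4)$, with $C_0$ the constant of Sect. 4.
> 2. Run SEARCH$(\varepsilon^4)$ independently $\exp(L^{C})$ times, for a large constant $C$. Let $\Theta$ be the set of outputs.
> 3. Return the span $\mathcal F$ of the functions $x^\alpha\cos(\theta\cdot x)$ and $x^\alpha\sin(\theta\cdot x)$, for $\theta\in\Theta$ and monomials $x^\alpha$ of degree at most $2L^5$.

**Algorithm 2** RANK (space $\mathcal F$, labeled sample, accuracy $\varepsilon$)

> 1. Find $q\in\mathcal F$ maximizing $J(q(x_1),\dots,q(x_N))$.
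> 2. Clip $q$ to $[-1,1]$ and round it to a multiple of $\varepsilon$. Call the level sets of the result *cells*.
> 3. Return the score $h$ that gives each cell the mean label of the examples in it, or 0 if there are none.

**Theorem 1** *Let $\mu$ be an isotropic log-concave distribution on $\mathbb R^n$, and let $\varepsilon,p\in(0,1/2)$. Run Algorithms 1 and 2 with accuracy $c\varepsilon p$. Their running time, oracle calls and sample size are at most $\exp(\log^{C}(n/\varepsilon p))$. With probability at least 0.99, the space $\mathcal F$ has the following property. For every ranking problem $D$ with marginal $\mu$ and both class probabilities at least $p$, with probability at least 0.9 over the sample,*
$$\mathrm{AUC}(h)\ \ge\ \sup_{w\in\mathbb R^n}\mathrm{AUC}(w)-\varepsilon .$$

One space serves all labelings. In particular, every log-concave $\mu$ has a quasi-polynomial list of features with which RANK succeeds without any oracle.

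*Proof* By Theorem 2 below, with probability 0.99 every $d_w$ is within $O(c\varepsilon p)$ of $\mathcal F$ in $L_1(\mu)$. Apply Lemma 1 below to a $w$ whose advantage is within $c\varepsilon p$ of the supremum. It gives $A(h)\ge\sup_wA(w)-O(c\varepsilon p)$. The claim follows from (1) when $c$ is small. The resource bounds follow from those in Lemma 1 and Theorem 2. □

We state the lemma for labels in $[0,1]$, which will be useful in Sect. 6.

**Lemma 1** *Let $\mathcal F$ be spanned by $k$ functions, let the labels lie in $[0,1]$, and fix a score $s$. With $N=\operatorname{poly}(k,1/\varepsilon)$ examples, with probability at least 0.9,* RANK *returns $h$ with*
$$A(h)\ge A(s)-O\Big(\varepsilon+\inf_{q\in\mathcal F}\mathbf E|q-d_s|\Big).$$

*Proof* Let $\hat d_i=\frac1N\sum_j\operatorname{sign}(s(x_i)-s(x_j))$, and let $\hat A(s)=\frac1N\sum_iy_i\hat d_i$ be the empirical advantage. We use four properties of $J$.

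First, $|J(q)-J(q')|\le\frac1N\sum_i|q_i-q_i'|$.

Second, $J(\hat d)\ge\hat A(s)$. Indeed, comparisons inside $S$ cancel, so $\sum_{i\in S}\hat d_i\le|S|(N-|S|)/N$.

Third, clipping $q$ to $\bar q\in[-1,1]^N$ does not decrease $J$. Adding or removing one element changes $|S|(N-|S|)/N^2$ by less than $1/N$. So a minimizing $S$ for $\bar q$ contains every $i$ with $\bar q_i=1$ and no $i$ with $\bar q_i=-1$. For this $S$ we have $(y_i-\mathbf 1(i\in S))(q_i-\bar q_i)\le0$ for all $i$, which gives $J(q)\le J(\bar q)$.

Fourth, suppose $q$ is constant on the cells of a partition, and let $h_i$ be the mean label in the cell of $i$. Average the expression defining $J$ over the sets $S=\{i:h_i>t\}$, with $t$ uniform in $[0,1]$. The first term averages to zero, so
$$J(q)\le\frac1{N^2}\sum_{i,j}(h_i-h_j)_+=\frac1{N^2}\sum_{i,j}y_i\operatorname{sign}(h_i-h_j)=\hat A(h).$$
With singleton cells, this also shows that the linear program is bounded.

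Together these give, for any fixed $q^*\in\mathcal F$,
$$\hat A(h)\ge\hat A(s)-\frac1N\sum_i|q^*(x_i)-\hat d_i|-\varepsilon .$$
The middle term has expectation at most $\mathbf E|q^*-d_s|+O(N^{-1/2})$, and $\mathbf E|\hat A(s)-A(s)|=O(N^{-1/2})$. Markov's inequality controls both.

Finally, $\operatorname{sign}(h(x)-h(x'))$ is determined by $O(1/\varepsilon)$ threshold tests on $q(x)$ and $q(x')$, together with a weak order on the cells. The possible outputs therefore realize at most $(N/\varepsilon)^{O(k/\varepsilon)}$ sign patterns on $N$ pairs. The Vapnik–Chervonenkis bound for pairwise averages (Clémençon et al. 2008) gives $|\hat A(h)-A(h)|\le\varepsilon$ for all of them, with probability 0.99. □

**Theorem 2** *For isotropic log-concave $\mu$ and $\varepsilon\in(0,1/2)$,* FEATURES *runs in time $\exp(L^{O(1)})$ and returns a space of at most that dimension. With probability at least 0.99, every $w$ satisfies $\inf_{q\in\mathcal F}\mathbf E|q-d_w|=O(\varepsilon)$.*

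*Proof* Fix a unit vector $w$, and let $U=w\cdot(x-x')$. It has variance 2 and density at most 1. Put $P=1/\varepsilon$ and $M=\lceil\varepsilon^{-3}\rceil$. Let
$$S_M(t)=\sum_{0<|j|\le M}c_je^{i\pi jt/P},\qquad |c_j|\le1/|j|,$$
be the partial Fourier sum of the sign function on $[-P,P]$. These sums are uniformly bounded, and by Parseval's identity their integrated squared error on $[-P,P]$ is at most $4P/M$. Hence
$$\mathbf E|\operatorname{sign}U-S_M(U)|\le2\sqrt{P/M}+O(P^{-2})=O(\varepsilon).$$
Averaging over $x'$ shows that $d_w$ is within $O(\varepsilon)$ in $L_1(\mu)$ of
$$\sum_{0<|j|\le M}c_j\,\overline{\varphi(\theta_j)}\,e^{i\theta_j\cdot x},\qquad\theta_j=\pi jw/P.\tag{2}$$
The factor $\overline{\varphi(\theta_j)}$ comes from the random opponent and has no counterpart in classification. It lets us drop every term with $\theta_j\notin\mathrm{Spec}_{\varepsilon^4}$, at total cost $O(\varepsilon)$.

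For each remaining $j$, Theorem 3 says that one run of SEARCH returns, with probability $\exp(-L^{O(1)})$, a vector $\theta$ such that $u=\theta_j-\theta$ satisfies $\mathbf E\,e^{2|u\cdot x|}\le e^{L^5}$. Suppose $\Theta$ contains such a $\theta$. Write $e^{i\theta_j\cdot x}=e^{i\theta\cdot x}e^{iu\cdot x}$, and replace the second factor by its Taylor polynomial of degree $k-1$, where $k=\lceil2L^5\rceil$. The $L_1$ error is at most
$$\mathbf E|u\cdot x|^k/k!\le2^{-k}\,\mathbf E\,e^{2|u\cdot x|}\le\varepsilon^4 .$$
Doing this for each remaining term of (2) and taking the real part gives the required $q\in\mathcal F$.

To treat all $w$ at once, take an $\varepsilon^2$-net of the sphere, of size at most $(3/\varepsilon^2)^n$. By a union bound, with probability 0.99 the set $\Theta$ serves all remaining frequencies of all net points. If $|w-w'|\le\varepsilon^2$, then $w$ and $w'$ order a pair differently only if $|U|\le\varepsilon$ or $|(w-w')\cdot(x-x')|\ge\varepsilon$. This has probability $O(\varepsilon)$, so $\mathbf E|d_w-d_{w'}|=O(\varepsilon)$. □

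## 4 An upper bound for the large spectrum

Throughout this section $X\sim\mu$ is isotropic and log-concave, $\varepsilon\in(0,1/2)$, and $L=C_0\log(n/\varepsilon)$. We take the absolute constant $C_0$ large enough that $\psi^2+2\le L$ and that $L$ exceeds the numerical constants below. Call a vector $u$ *light* if
$$|u|\le L^2\qquad\text{and}\qquad\mathbf E\,e^{2|u\cdot X|}\le e^{L^5}.$$
By (F1), every $u$ with $|u|\le1/4$ is light.

**Theorem 3** *There is a randomized procedure* SEARCH$(\varepsilon)$*, running in time $\exp(L^{O(1)})$ with the oracle for $\mu$, whose output $\tilde\theta$ satisfies*
$$\Pr[\theta-\tilde\theta\text{ is light}]\ge\exp(-L^{O(1)})\qquad\text{for every }\theta\in\mathrm{Spec}_\varepsilon .$$
*Consequently, $\mathrm{Spec}_\varepsilon$ is covered by $\exp(L^{O(1)})$ balls of radius $2L^2$.*

The procedure walks towards $\theta$ without knowing it. The following lemma supplies the steps.

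**Lemma 2** *Given a vector $\theta_0$ and a number $R$, one can draw a random unit vector $v$, in time $\exp(L^{O(1)})$, with the following property. Suppose $\theta\in\mathrm{Spec}_\varepsilon$, and $u=\theta-\theta_0$ is not light and satisfies $|u|\le2/\varepsilon$ and $R/2<|u|\le R$. Then $|v\cdot u|\ge L^{-25}|u|$ with probability at least $\exp(-L^{O(1)})$.*

*Proof of Theorem 3* Let $\gamma=L^{-25}$, and start at $\theta_0=0$. In each step, choose a uniformly random power of two $R\in[1/2,4/\varepsilon]$, draw $v$ by Lemma 2, and add $\pm(\gamma R/2)v$ to $\theta_0$ with a random sign. Take $\lceil L^{51}\rceil$ steps. Return a uniformly random one of the iterates, including the initial one.

Fix $\theta\in\mathrm{Spec}_\varepsilon$, and let $u=\theta-\theta_0$. Call a step *good* if $R/2<|u|\le R$ and $\pm v\cdot u\ge\gamma|u|$ for the chosen sign. A good step changes $|u|^2$ to at most
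$$|u|^2-\gamma^2R|u|+\gamma^2R^2/4\le(1-\gamma^2/4)|u|^2 .$$
Initially $|u|\le2/\varepsilon$. So a run of good steps makes $u$ light within $\lceil 8\gamma^{-2}\log(8/\varepsilon)\rceil\le L^{51}$ steps. Until that happens, each step following a run of good steps is good with conditional probability at least $\exp(-L^{O(1)})$. Multiplying these probabilities proves the first claim.

For the second, take points of $\mathrm{Spec}_\varepsilon$ at pairwise distances greater than $2L^2$. The balls of radius $L^2$ around them are disjoint, and each contains $\tilde\theta$ with probability at least $\exp(-L^{O(1)})$. A maximal such set is therefore the required set of centers. □

The proof of Lemma 2 has two ingredients. Lemma 3 replaces $X$ by a well-concentrated vector at a scale of our choice, without losing the large spectrum. Lemma 4 finds the directions in which that vector is not Gaussian.

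Let $X_1$ be any log-concave vector, and let $Y=X_1+G$ with $G$ an independent standard Gaussian. Draw $X_2$ from the conditional law of $X_1$ given $Y$, independently of $X_1$ given $Y$. We call $Z=X_1-X_2$ the *resampling difference* of $X_1$. It is symmetric, but need not be log-concave.

**Lemma 3** *A resampling difference satisfies, for all vectors $v$ and polynomials $f$,*

1. $\mathbf E\,e^{iv\cdot Z}\ge|\mathbf E\,e^{iv\cdot X_1}|^2$,
2. $\mathbf E\,e^{v\cdot Z}\le e^{|v|^2}$, *and hence* $\operatorname{Var}(v\cdot Z)\le2|v|^2$,
3. $\operatorname{Var}f(Z)\le4\,\mathbf E|\nabla f(Z)|^2$.

*Proof* We have $\mathbf E\,e^{iv\cdot Z}=\mathbf E\,|\mathbf E[e^{iv\cdot X_1}\mid Y]|^2$, so part 1 is Jensen's inequality. Given $Y=y$, the density $\rho_y$ of $X_1$ is proportional to its original density times $e^{y\cdot x-|x|^2/2}$. Part 2 follows from (F3).

For part 3, write the density of $Y$ as $e^{-V}$. Differentiating gives $\nabla^2V(y)=I-\operatorname{Cov}(\rho_y)$. Under $\rho_y\otimes\rho_y$, the bilinear form
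$$\mathcal E_y(F,H)=\mathbf E[\nabla F\cdot\nabla H]-\operatorname{Cov}(F,H)$$
is positive semidefinite, by (F3). Take $F=f(x_1-x_2)$ and $H=v\cdot(x_1+x_2)$, and let $g(y)=\mathbf E[F\mid Y=y]$. The gradients of $F$ and $H$ are orthogonal, so
$$\mathcal E_y(F,H)=-\operatorname{Cov}(F,H)=-v\cdot\nabla g(y),\qquad\mathcal E_y(H,H)=2\,v^{\top}\nabla^2V(y)\,v .$$
By Cauchy–Schwarz, $(v\cdot\nabla g)^2\le2\,\mathcal E_y(F,F)\,v^{\top}\nabla^2V\,v$ for all $v$. The first inequality of (F3) now gives $\operatorname{Var}g(Y)\le2\,\mathbf E\,\mathcal E_Y(F,F)$. (If the Hessian is singular, apply it to $V+\tau|y|^2$ and let $\tau\to0$.) Finally,
$$\mathbf E\,\mathcal E_Y(F,F)=2\,\mathbf E|\nabla f(Z)|^2-\mathbf E\operatorname{Var}(F\mid Y),$$
and $\operatorname{Var}f(Z)=\operatorname{Var}g(Y)+\mathbf E\operatorname{Var}(F\mid Y)$. Part 3 follows. □

Call a unit vector $a$ *$r$-deviant* for $Z$ if some complex $z$ with $|z|\le r$ has
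$$\Big|\log\big|\mathbf E\,e^{z\,a\cdot Z}\big|-\tfrac12\operatorname{Re}(z^2)\operatorname{Var}(a\cdot Z)\Big|>1 .$$
The left side vanishes when $a\cdot Z$ is Gaussian.

**Lemma 4** *Let $Z$ be a resampling difference in $\mathbb R^n$, and let $r\ge2+\log n$. From samples of $Z$, in time $\exp(r^{O(1)})$, one can draw a random unit vector $w$ such that every $r$-deviant $a$ satisfies*
$$\Pr\big[\,|w\cdot a|\ge1/(32r^3)\,\big]\ge\exp(-r^{O(1)}).$$

*Proof* We show that the cumulant tensors of $Z$ have small norm, that one of them is large at $a$, and that a random contraction of this tensor is correlated with $a$. Near $v=0$, write
$$\log\mathbf E\,e^{v\cdot Z}=\sum_{m\ge2}\frac1m\langle T_m,v^{\otimes m}\rangle,$$
with $T_m$ symmetric.

*Step 1: $\|T_m\|\le2^m\sqrt n$.* Define polynomials $P_k$, with values in the symmetric tensors of order $k$, by
$$e^{v\cdot x}/\mathbf E\,e^{v\cdot Z}=\sum_{k\ge0}\langle P_k(x),v^{\otimes k}\rangle .$$
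Then $P_0=1$, and $\mathbf EP_k(Z)=0$ for $k\ge1$. For a symmetric tensor $B$ we have $\partial_i\langle P_k,B\rangle=\langle P_{k-1},B(e_i,\cdot)\rangle$. Lemma 3(3) and induction give
$$\mathbf E\langle P_k(Z),B\rangle^2\le4^k\|B\|^2 .$$
Differentiating the series for the logarithm shows that $T_m(e_i,\cdot)=\mathbf E[Z_iP_{m-1}(Z)]$. By Cauchy–Schwarz, this tensor has inner product at most $\sqrt2\cdot2^{m-1}\|B\|$ with any symmetric $B$. So its norm is at most $2^m$. Summing the squares over $i$ completes the step.

*Step 2: a deviant direction has a large cumulant.* Let $a$ be $r$-deviant. The function $f(z)=\mathbf E\,e^{z\,a\cdot Z}$ is entire, with $f(0)=1$ and $|f(z)|\le e^{|z|^2}$. Put $\varrho=4r^3$.

Suppose $f$ has no zero in $|z|\le\varrho$. By the Borel–Carathéodory inequality, the $m$th Taylor coefficient of $\log f$ has modulus at most $2\varrho^{2-m}$. For $|z|\le r$, the terms with $m\ge3$ then total at most $4r^3/\varrho=1$. This contradicts deviance.

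So list the zeros $z_1,z_2,\dots$ by increasing modulus, with multiplicity, and note that $|z_1|\le\varrho$. Hadamard's factorization for functions of order at most two gives
$$\langle T_m,a^{\otimes m}\rangle=-\sum_jz_j^{-m}\qquad(m\ge3).$$
By Jensen's formula, at most $8t^2$ zeros lie in $|z|\le t$. Let $k\le32\varrho^2$ be the number in $|z|\le2\varrho$, and put
$$\zeta_j=z_1/z_j,\qquad M=\lceil\log_2(1024\,n\varrho^2)\rceil,\qquad K=\lceil64\varrho^2\rceil .$$
Summing over dyadic annuli, for every $m\ge M$,
$$\sum_{j>k}|\zeta_j|^m\le\sum_{l\ge1}8(2^{l+1}\varrho)^2\,2^{-lm}\le256\,\varrho^2\,2^{-m}\le\tfrac14 .$$
Positivity of the Fejér kernel gives $\sum_{l=1}^K(1-\frac l{K+1})\operatorname{Re}\zeta^l\ge-\frac12$ whenever $|\zeta|\le1$. The weights in this sum add up to $K/2$, and $\zeta_1=1$. Therefore
$$\sum_{l=1}^K\Big(1-\frac l{K+1}\Big)\operatorname{Re}\sum_{j\le k}\zeta_j^{Ml}\ \ge\ \frac K2-\frac{k-1}2\ \ge\ \frac K4 .$$
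So some $m\in\{M,2M,\dots,KM\}$ has $\operatorname{Re}\sum_{j\le k}\zeta_j^m\ge1/2$. For this $m$,
$$|\langle T_m,a^{\otimes m}\rangle|\ge\varrho^{-m}/4.\tag{3}$$

*Step 3: estimation.* The procedure picks $m$ uniformly from $\{M,2M,\dots,KM\}$. Each entry of $T_m$ is a sum of at most $m^m$ products of moments of total order $m$, with coefficients of modulus at most 1. Moments of order at most $2m$ are bounded by $m^{O(m)}$, by Lemma 3(2). Since $m=r^{O(1)}$, the empirical moments of $\exp(r^{O(1)})$ samples give an estimate within $\varrho^{-m}/8$ of $T_m$ in norm, with probability at least $1/2$.

Let $T$ be this estimate, scaled to norm 1. Suppose the estimate is accurate and $m$ satisfies (3). Step 1 and the bound $2^m\ge16\sqrt n$ give
$$|\langle T,a^{\otimes m}\rangle|\ge\frac{(2\varrho)^{-m}}{16\sqrt n}\ge(4\varrho)^{-m}.$$

*Step 4: contraction.* The procedure picks $j$ uniformly from $\{1,\dots,m\}$ and draws independent standard Gaussian vectors $g_i$. It returns the normalization of
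$$w=T(g_1,\dots,g_{j-1},\,\cdot\,,g_{j+1},\dots,g_m),$$
or any unit vector if $w=0$.

For the analysis, put $s=8\varrho$ and
$$b_j=\big\langle T,\ \big((I+s^2aa^{\top})^{\otimes j}\otimes I^{\otimes(m-j)}\big)T\big\rangle .$$
This sequence is nondecreasing, with $b_0=1$ and $b_m\ge s^{2m}(4\varrho)^{-2m}=4^m$. So some $j$ has $b_j\ge4b_{j-1}$. Fix this $j$, and let $\Xi=s^2(w\cdot a)^2-|w|^2$.

Let $\mathbf E'$ denote expectation when each of $g_1,\dots,g_{j-1}$ is shifted by $sa$. Then $\mathbf E'|w|^2=b_{j-1}$ and $\mathbf E'[|w|^2+s^2(w\cdot a)^2]=b_j$. Hence $\mathbf E'\,\Xi=b_j-2b_{j-1}\ge2$.

The likelihood ratio $\ell$ of the shift satisfies $\mathbf E\,\ell^4\le e^{6s^2m}$. Also $\Xi\le s^2\prod_{i\ne j}|g_i|^2$ and $\mathbf E|g_i|^8\le(n+6)^4$. By Hölder's inequality,
$$2\le\mathbf E[\ell\,\Xi\,\mathbf 1(\Xi>0)]\le e^{3s^2m/2}\,s^2(n+6)^m\,\Pr[\Xi>0]^{1/2}.$$
Thus $\Pr[\Xi>0]\ge\exp(-r^{O(1)})$. On this event $|w\cdot a|>|w|/(32r^3)$. Choosing the right $m$ and $j$ and obtaining an accurate estimate costs only a further factor $r^{-O(1)}$. □

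We now prove the lemma used in the proof of Theorem 3.

*Proof of Lemma 2* Write $\hat u=u/|u|$, and note that $|\theta_0|\le4/\varepsilon$. The procedure depends on the size of $R$.

**Case 1: $R\ge L^2$.** Put $\sigma=L^2/R\le1$ and $Q=\sigma^{-2}I+L^{20}\theta_0\theta_0^{\top}$. Consider the observations
$$Y=X+\sigma G,\qquad Y_0=L^{10}\,\theta_0\cdot X+g,$$
with independent standard Gaussian noises. The first sets the scale to match $u$. The second nearly fixes $\theta_0\cdot X$.

Resample $X'$ given $(Y,Y_0)$, and let $W=X-X'$. The conditional density is proportional to $\mu(x)\exp(b\cdot x-x^{\top}Qx/2)$, where $b=\sigma^{-2}Y+L^{10}Y_0\theta_0$. So the oracle can sample $W$. Moreover, $b$ is $QX$ plus Gaussian noise of covariance $Q$. Hence $Z=Q^{1/2}W$ is the resampling difference of $Q^{1/2}X$.

We first show that $W$ has few directions of small variance. Let $\Gamma=\frac12\operatorname{Cov}(W)=\mathbf E\operatorname{Cov}(X\mid Y,Y_0)$. Then $\Gamma=\Gamma_0-\Delta$, where
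$$\Gamma_0=\mathbf E\operatorname{Cov}(X\mid Y),\qquad\Delta=\operatorname{Cov}\big(\mathbf E[X\mid Y,Y_0]-\mathbf E[X\mid Y]\big).$$
We claim that
$$\Gamma_0\succeq(\sigma^2/L)\,I\qquad\text{and}\qquad\operatorname{tr}\Delta\le\sigma^2L.\tag{4}$$

For a unit vector $a$, the function $F(y)=\mathbf E[a\cdot X\mid Y=y]$ has gradient $\sigma^{-2}\operatorname{Cov}(X\mid Y=y)\,a$. This covariance is at most $\sigma^2I$ by (F3). Poincaré constants are subadditive under convolution, so that of $Y$ is at most $\psi^2+\sigma^2$. Thus
$$1-a^{\top}\Gamma_0a=\operatorname{Var}F(Y)\le(\psi^2+\sigma^2)\,\sigma^{-2}\,a^{\top}\Gamma_0a,$$
which gives the first part of (4).

For the second part, let $\rho$ be the law of $X$ given $Y$, and let $\nu$ be another law whose mean differs from that of $\rho$ by $\delta$. The variational formula for relative entropy and (F3) give $v\cdot\delta\le\mathrm{KL}(\nu\|\rho)+\sigma^2|v|^2/2$ for all $v$. So $|\delta|^2\le2\sigma^2\,\mathrm{KL}(\nu\|\rho)$. Take $\nu$ to be the law of $X$ given $(Y,Y_0)$ and average. In terms of conditional mutual information,
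$$\operatorname{tr}\Delta\le2\sigma^2\,\mathrm I(X;Y_0\mid Y)\le\sigma^2\log(1+L^{20}|\theta_0|^2)\le\sigma^2L .$$

The procedure does one of two things, each with probability $1/2$.

- It computes an empirical estimate $\tilde\Gamma$ of $\Gamma$ and returns a uniformly random member of an orthonormal eigenbasis of $\tilde\Gamma$. With $\operatorname{poly}(n,L)$ samples, the operator norm error is at most $\sigma^2/16L$ with probability at least $1/2$.
- It applies Lemma 4 to $Z$ with $r=2L^2$, and returns the normalization of $Q^{-1/2}w$.

*Case 1a: $\hat u^{\top}\Gamma\hat u\le\sigma^2/8L$.* Suppose $\tilde\Gamma$ is accurate. By (4), a unit eigenvector $v$ of $\tilde\Gamma$ with eigenvalue below $\sigma^2/2L$ has $v^{\top}\Delta v\ge7\sigma^2/16L$. So the basis contains at most $3L^2$ such vectors. Since $\hat u^{\top}\tilde\Gamma\hat u\le\sigma^2/4L$, they carry at least half the squared length of $\hat u$. One of them has $(v\cdot\hat u)^2\ge1/(6L^2)$, and it is returned with probability at least $1/(4n)$.

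*Case 1b: $\hat u^{\top}\Gamma\hat u>\sigma^2/8L$.* Since $\sigma|u|>L^2/2$, we have $\operatorname{Var}(u\cdot W)\ge L^3/16$. Also $|Q^{-1/2}\theta_0|\le L^{-10}$, so $\operatorname{Var}(\theta_0\cdot W)\le2L^{-20}$. Put $\xi=Q^{-1/2}\theta$, so that $\xi\cdot Z=\theta\cdot W$. Then
$$\operatorname{Var}(\xi\cdot Z)\ge L^3/32,\qquad1\le|\xi|\le\sigma|u|+L^{-10}\le r,$$
where the lower bound on $|\xi|$ uses Lemma 3(2).

On the other hand, Lemma 3(1) gives $\mathbf E\,e^{i\xi\cdot Z}\ge|\varphi(\theta)|^2\ge\varepsilon^2$. Since $L^3/64-2\log(1/\varepsilon)>1$, the point $z=i|\xi|$ shows that $\xi/|\xi|$ is $r$-deviant. So with probability at least $\exp(-L^{O(1)})$ we have $|w\cdot\xi|\ge1/(256L^6)$, and then
$$|Q^{-1/2}w\cdot u|\ge|w\cdot\xi|-L^{-10}\ge L^{-7}.$$
As $|Q^{-1/2}w|\le\sigma$, the returned vector satisfies $|v\cdot u|\ge L^{-7}/\sigma\ge L^{-9}|u|$.

**Case 2: $R<L^2$.** Put $\sigma=L^6$, resample $X'$ given $X+\sigma G$, and let $W=X-X'$. Then $Z=W/\sigma$ is the resampling difference of $X/\sigma$. The procedure returns the output of Lemma 4 for $Z$, with $r=64L^8$. Since $1/(32r^3)\ge L^{-25}$, it suffices to show that $\hat u$ is $r$-deviant.

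Let $t_0=256L^2$. Suppose both tails $\Pr[\pm\hat u\cdot X>t_0]$ are below $e^{-t_0^2/32}$. The tail functions are log-concave and at least $1/e$ at zero. So for $t\ge t_0$,
$$\Pr[\pm\hat u\cdot X>t]\le\big(e^{1-t_0^2/32}\big)^{t/t_0}\le e^{-4L^2t}.$$
Since $|u|\le L^2$, this gives $\mathbf E\,e^{2|u\cdot X|}\le e^{2L^2t_0}+2\le e^{L^5}$. Then $u$ is light, contrary to assumption. So, after changing the sign of $\hat u$ if necessary, the event $S=\{\hat u\cdot X>t_0\}$ has probability at least $e^{-t_0^2/32}$.

Let $F(x)=\Pr[\hat u\cdot X'\le2\mid X=x]$. This is a Gaussian smoothing, at scale $\sigma$, of a function with values in $[0,1]$. It is therefore $(1/\sigma)$-Lipschitz. Its mean is at least $3/4$ by Chebyshev's inequality. Jensen's inequality and (F2) give
$$\mathbf E[F(X)\mid S]\ge\frac34-\frac\psi\sigma\log\frac3{\Pr[S]}\ge\frac12 .$$
Thus $\Pr[\hat u\cdot W>t_0-2]\ge\Pr[S]/2$. With $\lambda=t_0/4$, and using $\operatorname{Var}(\hat u\cdot W)\le2$,
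$$\log\mathbf E\,e^{\lambda\hat u\cdot W}\ \ge\ \frac{t_0(t_0-2)}4-\frac{t_0^2}{32}-1\ >\ \frac{t_0^2}{16}+1\ \ge\ \frac{\lambda^2}2\operatorname{Var}(\hat u\cdot W)+1 .$$
So $z=\sigma\lambda=r$ shows that $\hat u$ is $r$-deviant. □

## 5 Lower bounds

We show that, for statistical query algorithms, the running time in Theorem 1 cannot be made polynomial and knowledge of $\mu$ cannot be dropped. Such an algorithm (Kearns 1998) asks for expectations of functions $g(x,y)\in[-1,1]$ and receives adversarial answers within a tolerance. Say that it has *complexity* at most $1/\tau$ if it makes at most $1/\tau$ queries, each of tolerance at least $\tau$.

**Theorem 4** *Let $\varepsilon\le c$. Consider statistical query algorithms that, with probability $2/3$, come within $\varepsilon$ of the best linear AUC on problems with balanced classes.*

1. *If the marginal is the standard Gaussian and $n\ge C\log^2(1/\varepsilon)$, the complexity is $n^{\Omega(\log(1/\varepsilon))}$.*
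2. *If the marginal is an unknown log-concave distribution and $n\ge C\varepsilon^{-2/3}$, the complexity is $\exp(\Omega(\varepsilon^{-2/3}))$.*

*Proof* We use the counting argument of Blum et al. (1994). Let $D_0$ have Gaussian instances and independent fair labels. Suppose that $D_1,\dots,D_N$ have balanced classes and densities $1+f_j$ with respect to $D_0$, where
$$\mathbf E_0f_j^2\le1,\qquad|\mathbf E_0f_jf_l|\le\tau^2/2\quad(j\ne l),\qquad N\ge C\tau^{-3}.\tag{5}$$
If $\mathbf E_0[f_jg]>\tau$ for $k$ indices, Cauchy–Schwarz gives $k^2\tau^2\le k+k^2\tau^2/2$. So the expectation under $D_0$ is a valid answer to a query $g$ for all but $4/\tau^2$ indices.

Fix the algorithm's coins, answer according to $D_0$, and let $h$ be the output. Choose $O(1/\tau)$ thresholds $t$ that cut the line into open intervals, each containing $h(x)$ with probability at most $\tau$ under $D_0$. Append the queries $\mathbf 1(y=b,\,h<t)$ and $\mathbf 1(y=b,\,h\le t)$ for $b\in\{0,1\}$.

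For at least 90% of the indices $j$, all answers are valid for $D_j$. For these $j$, both class-conditional distribution functions of $h(x)$ are uniformly within $O(\tau)$ of the one under $D_0$. Hence $\mathrm{AUC}(h)=1/2+O(\tau)$. Averaging over the coins, it remains to construct families satisfying (5), with $\tau\le c\varepsilon$, in which some linear score has AUC at least $1/2+2\varepsilon$.

Both examples use $\beta(t)=\mathbf E\sin(t|g|)$ for a standard normal $g$. Integration by parts gives $t\beta(t)=\mathbf E[|g|(1-\cos tg)]$. So $\beta(t)>0$ for $t>0$, and $\beta(t)=\Omega(1/t)$ for $t\ge1$.

*Example 1* For each set $S$ of odd size $k\le\sqrt n$, take Gaussian $x$ and $2y-1=\prod_{i\in S}\operatorname{sign}x_i$. The corresponding functions $f_S$ are orthonormal, and there are at least $n^{k/2}$ of them. Let $w$ be the indicator vector of $S$. The identity $\operatorname{sign}u=\frac2\pi\int_0^\infty\sin(tu)\,dt/t$ gives
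$$|A(w)|=\frac1\pi\int_0^\infty\big(\beta(t)\,e^{-t^2/2}\big)^k\,\frac{dt}t\ \ge\ c^k .$$
Choose $k=\Theta(\log(1/\varepsilon))$ with $c^k\ge\varepsilon$, and let $\tau=n^{-k/7}$. By (1), one of $\pm w$ has AUC at least $1/2+2\varepsilon$. This proves part 1.

*Example 2* Let $\omega$ be large and $a=1/(4\omega^2)$. For a unit vector $v$, let $D_v$ have density
$$1+f_v=\frac{1+a\cos(\omega\,v\cdot x)+\frac12(2y-1)\sin(\omega\,v\cdot x)}{1+a\,e^{-\omega^2/2}}$$
with respect to $D_0$. The classes are balanced. The marginal is log-concave, because the second derivative of $\log(1+a\cos\omega t)$ is at most $a\omega^2/(1-a)<1$.

If $|v\cdot v'|\le1/2$, the Gaussian characteristic function gives $|\mathbf E_0f_vf_{v'}|\le e^{-\omega^2/2}$. There are $e^{\Omega(n)}$ unit vectors with such pairwise inner products. So (5) holds with $\tau=e^{-\omega^2/8}$ once $n\ge C\omega^2$.

For independent standard normals $t$ and $t'$, the sum and the difference are independent. Hence
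$$A(v)=\frac{\mathbf E[\sin(\omega t)(1+a\cos\omega t')\operatorname{sign}(t-t')]}{4(1+ae^{-\omega^2/2})^2}=\frac{e^{-\omega^2/4}\beta(\omega/\sqrt2)+\frac a2\beta(\sqrt2\,\omega)}{4(1+ae^{-\omega^2/2})^2}=\Omega(\omega^{-3}).$$
Taking $\omega$ to be a small constant times $\varepsilon^{-1/3}$ proves part 2. □

## 6 Generalization to multipartite ranking

Suppose the labels are grades in $[0,1]$. Following Balcan et al. (2008), charge a misordered pair the difference of its grades. For independent examples, the loss is
$$l(s)=\frac{\mathbf E\big[(y-y')_+\big(\mathbf 1(s(x)<s(x'))+\frac12\mathbf 1(s(x)=s(x'))\big)\big]}{\mathbf E(y-y')_+}.$$

**Theorem 5** *Theorem 1 holds for labels in $[0,1]$ with $\mathbf E(y-y')_+\ge p$, with the conclusion $l(h)\le\inf_wl(w)+\varepsilon$.*

*Proof* By antisymmetry, $A(s)=\mathbf E[(y-y')_+\operatorname{sign}(s(x)-s(x'))]=(1-2l(s))\,\mathbf E(y-y')_+$. This identity replaces (1). Lemma 1 already allows such labels, and Theorem 2 does not involve labels. □

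## 7 Relation to inverse theorems and other work

Regret bounds relative to the Bayes optimum can also be transferred from ranking back to classification, by choosing a threshold (Narasimhan and Agarwal 2013). This is consistent with our results, since our benchmark is the best linear score. Maximizing the empirical AUC exactly over linear scores is NP-hard when the dimension is part of the input (Zhou and Skiena 2023). Lemma 1 plays the role for ranking that $L_1$ regression (Kalai et al. 2008) plays for classification.

Theorem 3 is an inverse theorem in the spirit of Chang (2002), who studied large spectra of dense sets, and of Tao and Vu (2009), who studied sums of independent variables. Its algorithmic form is analogous to the search for large Fourier coefficients of Goldreich and Levin (1989). The central limit theorem for convex sets (Klartag 2007) says that most marginals of a log-concave distribution are nearly Gaussian. Theorem 3 describes the exceptional frequencies, at any prescribed accuracy.

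Several ingredients of its proof come from earlier work. Conditioning on a Gaussian observation is the basic step of stochastic localization (Eldan 2013), and its relation to the Poincaré constant is studied by Klartag and Ordentlich (2025). Iterating a Poincaré inequality on centered polynomials, as in Step 1 of Lemma 4, appears in Kothari and Steinhardt (2017). Deducing Gaussian behavior from a zero-free region is a classical method, developed by Michelen and Sahasrabudhe (2019). The Fejér kernel argument belongs to Turán's power sum method (see Montgomery 1994). Barak et al. (2015) use Gaussian reweighting with a small success probability to decompose tensors. Example 2 is a log-concave variant of the hidden-direction distributions of Diakonikolas et al. (2017) and Bruna et al. (2021).

We do not know whether the running time in Theorem 1 can be reduced to $(n/\varepsilon)^{O(\log(1/\varepsilon))}$ for balanced classes, which would match the exponent in Theorem 4(1).
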